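# A Minimum-Cut Formula for Secure Distributed Estimation under Channel Attacks: Correlated Sensors Need No Pre-Shared Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how well a sensor network can limit the estimation error caused by undetected false data injection on its channels. A linear Gaussian process, stabilizable by its noise and collectively detectable, is monitored by a strongly connected synchronous network that may communicate several times per sample. The attacker is computationally unbounded and can read and rewrite every channel, but does not observe the process itself. We assume that any two sensors are linked by a chain of pairs that have a nonzero cross-spectrum or share key bits at a positive rate. We prove that, over all estimators, codes and detectors, the best tail exponent of the long-run undetected error is
$$\min_{S:\rho_S>1}\frac{I(S)+\kappa(S)}{\log\rho_S}.$$
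Here $I(S)$ is the mutual information rate between the measurements of a sensor set $S$ and those of its complement, $\kappa(S)$ is the key rate across this cut, and $\rho_S$ is the growth factor of the fastest mode unobservable from $S$. Every smaller exponent is attained with a time-averaged attack-free error arbitrarily close to that of the centralized Kalman predictor. In particular, correlated sensors can be secured without any pre-shared key, although this is impossible with affine messages once a sensor misses a strictly unstable mode.

## 1. Introduction

An estimator that must rely on received data to track an unstable mode can be driven away from the true state while its residues look normal [2]. Defenses for such links include secret coding matrices [3], watermarks [4], and message authentication, applied intermittently [5,6] or embedded in the least significant bits [7]. All of them require a secret to be installed at both ends of a channel.

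For sensor networks, this raises the question of which channels need a secret. Huang, Polycarpou, Yang, Li and Tang [1] studied it for a consensus filter with residual detectors. They gave conditions for insecurity under attacks on a subset of channels, and a procedure that selects channels for encoding. They also observed that encoded traffic helps the attacker to learn the code, and they proposed studying which vulnerabilities are common to different distributed estimators. Their conditions concern one filter, so they do not say how much protection the estimation task itself requires.

Sensors that watch the same process already share randomness that the attacker lacks. Li, Lai, Djouadi and Ma [8] used common state information to establish a key between a sensor and a controller. For memoryless sources, Maurer and Wolf [9,10] showed that correlation can support key agreement even over an unauthenticated channel. These results do not quantify the damage that an attacker can do to an estimator. Moreover, the rate of a key common to a whole network can be smaller than the information across each of its cuts [14]. For three terminals with pairwise keys of unit rate, the two values are $3/2$ and $2$.

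We show that the full information across every cut can be used against the attacker at once, and that no scheme can do better. To our knowledge, no such characterization was previously available. The contributions, for the model of Section 2, are as follows.

1) We bound the tail exponent of the undetected error of every distributed scheme by a minimum over cuts (**Theorem 1**).

2) If correlations and keys connect the network, one scheme approaches this bound and the time-averaged accuracy of the centralized Kalman predictor simultaneously (**Theorem 2**). Thus a bit of mutual information across a cut is worth exactly one bit of secret key. If correlations alone connect the network, no channel needs a pre-shared key.

3) The critical cut can be found with polynomially many Riccati equations. When correlations connect the network, the cheapest key allocation for a prescribed exponent solves a linear program (**Theorem 3**).

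Several ingredients are borrowed. The upper bound builds on the impersonation bound of Simmons and Maurer [11,12] and on an information identity from key agreement [13]. The construction uses Maurer's authentication by revealed positions [9], Shannon's idea that plaintext without redundancy conceals the key [15], homophonic coding [16], and Wegman–Carter hashing [17]. Authenticating by the redundancy of deciphered data appears in [18]. Comparing a reliability exponent with an unstable eigenvalue is familiar from anytime control [19].

Section 2 describes the model, Section 3 proves the upper bound, and Section 4 constructs the matching scheme. Sections 5 and 6 contain examples and conclusions.

*Notations:* Logarithms have base 2, and $\log^+=\max(\log,0)$. Differential entropy and mutual information are $h(\cdot)$ and $I(\cdot\,;\cdot)$. The norm $\|\cdot\|$ is Euclidean, and distances between distributions are total variation distances. A subscript $S$ stacks the quantities of the sensors in $S$, and $S^c$ is the complement of $S$. The letter $c$ denotes positive constants that do not depend on time or on the attack.

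## 2. System Description

### 2.1 Process Model

As in [1], the sensors $\mathcal V=\{1,\dots,N\}$, $N\ge2$, observe
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),\tag{1}$$
where $x(k)\in\mathbb R^n$ and $y_i(k)\in\mathbb R^{m_i}$. The vectors $x(0)$, $w(k)$, $v_i(k)$ are independent centered Gaussians with covariances $\Pi_0\ge0$, $Q\ge0$, $R_i>0$. Write $C=C_{\mathcal V}$ and $R=\mathrm{diag}(R_i)$. The channels form a directed graph $\mathcal G$ on $\mathcal V$.

**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** The pair $(A,Q^{1/2})$ is stabilizable.

**Assumption 3.** The pair $(A,C)$ is detectable.

Let $\bar P$ be the steady-state error covariance of the centralized Kalman predictor. Let $\Xi_S$ be the unobservable subspace of $(A,C_S)$, and let $\rho_S$ be the maximum of $1$ and the spectral radius of $A$ on $\Xi_S$.

The system induced on $\mathbb R^n/\Xi_S$ is observable and stabilizable. Hence the innovation covariance of $y_S$ converges to a limit $\bar\Sigma_S$, which is given by a Riccati equation and does not depend on $\Pi_0$. The entropy rate of $y_S$ and the mutual information rate between $y_S$ and $y_{S^c}$ are therefore
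$$h_S=\tfrac12\log\det(2\pi e\,\bar\Sigma_S),\qquad I(S)=h_S+h_{S^c}-h_{\mathcal V}.$$

Each channel $e$ has a key rate $\kappa_e\ge0$. By step $k$, its two ends have secretly received the same $\lfloor\kappa_ek\rfloor$ uniform bits, independent of everything else. The channel is *encoded* if $\kappa_e>0$. Let $\kappa(S)$ be the total key rate of the channels between $S$ and $S^c$, in both directions, and put
$$\chi(S)=I(S)+\kappa(S),\qquad \gamma_0=\min_{S\ne\emptyset,\ \rho_S>1}\frac{\chi(S)}{\log\rho_S},\tag{2}$$
with $\min\emptyset=\infty$.

Sensors $i\neq j$ are *correlated* if the cross-spectrum
$$\Phi_{ij}(z)=C_i(zI-A)^{-1}Q(z^{-1}I-A^T)^{-1}C_j^T$$
is not identically zero. They need not be neighbors in $\mathcal G$.

**Assumption 4.** The undirected graph $\mathcal H$ that joins correlated sensors, and also the two ends of each encoded channel, is connected.

**Remark 1.** If $C_i,C_j\ne0$, the condition $\Phi_{ij}\equiv0$ confines $Q$ to a proper subspace of the symmetric matrices. So if all $C_i$ are nonzero, Assumption 4 holds for almost every $Q>0$ with no encoded channel.

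### 2.2 Distributed Estimator and Detector

A *scheme* specifies, for each step $k$, a finite ordered list of transmissions on channels of $\mathcal G$. Each message is a real vector. It is a measurable function of the sender's measurements and key bits up to step $k$, its private randomness, and the messages it has received. From the same information each sensor may raise an alarm, and at the end of the step it outputs $\hat x_i(k+1)$.

The *false alarm probability* is the probability that some sensor ever raises an alarm when there is no attack.

### 2.3 Attack Model

The attacker knows the model and the scheme, and has unlimited computing power. It sees each message when it is sent, and may replace it by any randomized function of the messages seen so far. It cannot change the schedule, and it observes nothing but the messages.

Let $\mathcal A_k$ be the event that no sensor raises an alarm before step $k$, and define
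$$F_k(r)=\sup_{\text{attacks}}\Pr\Big(\mathcal A_k,\ \max_i\|x(k)-\hat x_i(k)\|>r\Big).$$

**Definition 1.** A scheme is *secure* if $\sup_kF_k(r)\to0$ as $r\to\infty$. It has *exponent* $\gamma\ge0$ if
$$\limsup_{k\to\infty}F_k(r)=O(r^{-\gamma})\quad\text{as }r\to\infty.$$
The *optimal exponent* $\gamma^*$ is the supremum of those $\gamma$ such that, for every $\alpha>0$, some scheme has exponent $\gamma$ and false alarm probability at most $\alpha$.

As in [1], the attacker must deceive all sensors. Definition 1 also covers attacks that are not strictly stealthy and accept a risk of detection.

### 2.4 Problems of Interest

1) What damage can the attacker cause against every scheme?

2) Can this limit be reached, and at what cost in attack-free accuracy?

3) Which channels need keys, and at what rates?

## 3. Security Analysis

We first isolate the part of the noise that a set of sensors cannot see.

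**Lemma 1.** *Let Assumption 2 hold and $\rho_S>1$. There is a vector $\xi$ with $\|A^t\xi\|\ge c\rho_S^t$ for all $t\ge0$ and with the following property. For every $k$, the noise decomposes linearly into a variable $g\sim\mathcal N(0,1)$ and an independent remainder, such that*

1) *the measurements before step $k$, and all measurements of $S$, do not depend on $g$;*

2) *$x(k+n+t)-gA^t\xi$ does not depend on $g$ for $t\ge0$.*

**Proof.** Take an eigenvector of $A$ in the complexification of $\Xi_S$ with eigenvalue of modulus $\rho_S$, and let $\xi\neq0$ be its real or imaginary part. This gives the growth bound. By stabilizability, $\xi=\sum_{t<n}A^{n-1-t}Q^{1/2}u_t$ for some vectors $u_t$.

For $0\le t<n$, add $Q^{1/2}u_t$ to $w(k+t)$, and subtract from $v_S(k+t)$ the resulting change of $C_Sx(k+t)$. This leaves $y_S$ unchanged at all times and moves $x(k+n+t)$ by $A^t\xi$. Scale $\xi$ so that the perturbation is a unit vector in standardized noise coordinates, and let $g$ be the coordinate along it. ∎

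### 3.1 Scenario I: affine messages

Call a scheme *affine* if each message is an affine function, with deterministic coefficients, of the sender's measurements, private random variables and received messages. The unencoded filter of [1] is affine. The next lemma adapts the classical attack [2] to such schemes, with arbitrary estimates and detectors.

**Lemma 2.** *Let Assumption 2 hold and $\rho_{\{i\}}>1$ for some $i$. Then no affine scheme with false alarm probability $\alpha<1/2$ is secure.*

**Proof.** Apply Lemma 1 with $S=\{i\}$ and $k=0$. Replacing $g$ by $g+\varepsilon$ changes each attack-free message by a deterministic vector. The attacker adds this vector to each message entering $i$ and subtracts it from each message leaving $i$. By induction, sensor $i$ behaves as in the attack-free run with $g+\varepsilon$, and the others behave as in the run with $g$.

Suppose that $F_k(r)\le\varepsilon$ for all $k$. The laws of $g$ and $g+\varepsilon$ are within distance $\varepsilon$. So, with probability at least $1-2\alpha-2\varepsilon$, there is no alarm and $\hat x_i(k)$ lies within $r$ of $x(k)+\varepsilon A^{k-n}\xi$. For large $k$ this gives $\varepsilon\ge1-2\alpha-2\varepsilon$, which is false for small $\varepsilon$. ∎

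### 3.2 Scenario II: arbitrary schemes

**Theorem 1.** *Under Assumptions 2 and 3, $\gamma^*\le\gamma_0$.*

**Proof.** Fix a nonempty $S$ with $\rho_S>1$, and $\eta\in(0,1/2)$. Consider a scheme with exponent $\gamma$ and false alarm probability at most $\eta^2/4$. Call $S$ side 1 and $S^c$ side 2.

*Choice of a window.* For a horizon $K$, let $U_s$ consist of the private randomness of side $s$ and its measurements and key bits before step $K$. Then $I(U_1;U_2)=K\chi(S)+o(K)$.

Let $\mu_1,\mu_2,\dots$ be the attack-free messages that cross the cut before step $K$, and write $\mu^t=(\mu_1,\dots,\mu_t)$. If side 1 sends $\mu_t$, then $\mu_t$ is a function of $(U_1,\mu^{t-1})$, so
$$I(U_1;U_2\mid\mu^{t-1})-I(U_1;U_2\mid\mu^{t})=I(\mu_t;U_2\mid\mu^{t-1})=:\iota_t.$$
Define $\iota_t$ symmetrically when side 2 sends. Telescoping gives $\sum_t\iota_t\le I(U_1;U_2)$. Hence for each $L>n$ there are arbitrarily large $k$, with some $K\ge k+L$, such that the $\iota_t$ of the window $[k,k+L)$ sum to at most $L(\chi(S)+\eta)$.

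*The attack.* The attacker is passive before step $k$. Let $\mu^-$ be the crossing messages up to that point. In the window it continues $\mu^-$ separately with each side. It intercepts the messages that this side sends across the cut, and it draws each reply from the attack-free conditional law of $\mu_t$ given $\mu^{t-1}$. The two continuations use independent randomness.

Condition on $(U_s,\mu^-)$. Let $D_s$ be the relative entropy of the attack-free continuation with respect to the one that side $s$ now sees. By the chain rule, $\mathbb ED_s$ is the sum of the $\iota_t$ over the messages entering side $s$ in the window. Therefore
$$\mathbb E[D_1+D_2]\le L(\chi(S)+\eta).$$

Let $p_s$ and $a_s$ be the conditional probabilities that side $s$ raises no alarm before step $k+L$, without and with the attack. Data processing gives $p_s\log(1/a_s)\le D_s+1$. By Markov's inequality, $p_1,p_2\ge1-\eta$ with probability at least $1-\eta/2$. Likewise, $D_1+D_2\le L(\chi(S)+\eta)/(1-\eta)$ with probability at least $\eta$. So on an event $E$ of probability at least $\eta/2$,
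$$a_1a_2\ge2^{-\beta},\qquad \beta=\frac{L(\chi(S)+\eta)}{(1-\eta)^2}+4.$$

*The error.* Fix $i\in S$. Draw $\tilde x$ from the law of $\hat x_i(k+L)$ under attack, conditioned on $(U_1,\mu^-)$ and on no alarm in $S$. Put $\tilde x=0$ if $a_1=0$. By Lemma 1, $\tilde x$ does not depend on $g$. Thus for $r_L=\frac\eta4\|A^{L-n}\xi\|$,
$$\Pr(\|x(k+L)-\tilde x\|\le r_L)\le\eta/4.$$
Given the noise, the keys and the sensors' randomness, the two continuations are independent. Hence
$$F_{k+L}(r_L)\ge\mathbb E\big[a_1a_2\,\mathbf 1_E\,\mathbf 1\{\|x(k+L)-\tilde x\|>r_L\}\big]\ge\tfrac\eta4\,2^{-\beta}.$$
This holds for arbitrarily large $k$, and $r_L\ge c\rho_S^L$. Letting $L\to\infty$ gives $\gamma\log\rho_S\le(\chi(S)+\eta)/(1-\eta)^2$. Now let $\eta\to0$. ∎

**Remark 2.** An additional secret of finite entropy, such as the seed of a pseudorandom generator, changes $I(U_1;U_2)$ by $O(1)$. It does not raise the bound for an attacker with unlimited computing power.

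## 4. Protection Strategy

**Theorem 2.** *Under Assumptions 1–4, $\gamma^*=\gamma_0>0$. More precisely, for every $0<\gamma<\gamma_0$ and $\alpha>0$ there is a secure scheme with exponent $\gamma$ and false alarm probability at most $\alpha$. Without attack, with probability at least $1-\alpha$, all sensors output the same estimate $\hat x^\circ(k)$ at every step, and this estimate satisfies*
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|x(k)-\hat x^\circ(k)\|^2\le\operatorname{tr}\bar P+\alpha.\tag{3}$$

The proof occupies Sections 4.1–4.3. A small fraction of the measurements is withheld and turned into a common secret of low rate. The other measurements are coded into almost uniform strings and masked by a secret function of the past conversation. These strings reveal very little about the secret, so it can be reused.

Once tampering has made the conversations of two sensors differ, their masks are independent. Each of them then decodes fresh random data in place of the other's measurements. The attacker is thereby forced into essentially the strategy of Theorem 1, which a likelihood test detects at rate $\chi(S)$.

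### 4.1 Secret generation from the process

**Lemma 3.** *Let $\ell=(2n+1)^2$, and let sensors $i,j$ be correlated. There are scalar linear functions $\zeta_i$ of $y_i$ and $\zeta_j$ of $y_j$ on the window $[k,k+\ell)$, with coefficients independent of $k$, that have three properties. They depend only on the noise in the window, they are positively correlated, and they are jointly independent of $x(k+\ell)-A^\ell x(k)$.*

**Proof.** See Appendix A. ∎

Measurements outside a window depend on its noise only through $x(k+\ell)-A^\ell x(k)$. So pairs taken from disjoint windows are independent of each other and of all measurements outside these windows. The signs of $\zeta_i,\zeta_j$ are uniform bits that differ with probability below $1/2$.

If $i\in S$ and $j\notin S$, data processing gives $I(S)\ge I(\zeta_i;\zeta_j)/\ell>0$. Under Assumption 4, therefore, $\chi(S)>0$ for every nonempty proper $S$, and $\gamma_0>0$.

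The next lemma is a form of Maurer's result [9].

**Lemma 4.** *For $0\le\beta<1/2$ there is $\omega>0$ such that the following holds for large $L$. Suppose two sensors hold $L$ independent pairs of uniform bits, independent of the attacker's knowledge, and the bits of a pair differ with probability $\beta$. Then a string of at most $\omega L$ bits can be sent in one message so that, up to an error $2^{-\omega L}$ in each statement:*

1) *without attack, the receiver outputs the string and raises no alarm;*

2) *under any attack, even one that knows the string, the receiver outputs the string or raises an alarm;*

3) *the law of the message does not depend on the value of the string.*

**Proof.** See Appendix B. ∎

### 4.2 Coding scheme

The parameters are integers $M,T,J_0$, with $T$ a multiple of $M$, a quantization step $\Delta\le1$, and a threshold $\vartheta$. They are chosen in Lemma 5. First fix $\eta>0$ such that
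$$\chi(S)\ge\gamma(\log\rho_S+2\eta)+(2N+2)\eta\quad\text{for all }\emptyset\ne S\subsetneq\mathcal V.\tag{4}$$

**Schedule.** A *period* has $M$ steps. Its first $\ell$ steps are *silent* and the others are *active*. An *epoch* has $T$ steps. For $J=J_0,J_0+1,\dots$, *stage* $J$ consists of $J^2$ *frames*, each of $J$ epochs. In stage $J$ put $b=\lceil(\log J)^2\rceil$. Messages are relayed along fixed paths of $\mathcal G$, and we let the attacker choose what each receiver gets.

**Stage keys.** Fix a spanning tree of $\mathcal H$ rooted at sensor 1, and assign the periods to its edges in rotation. Each period supplies one bit pair to its edge. For correlated sensors, the pair comes from the silent window by Lemma 3. Otherwise one key bit of the encoded channel is reserved.

At the end of stage $J-1$, sensor 1 draws a uniform string $K_J$, which is passed down the tree by Lemma 4. It consists of $3b$ bits for each frame and a *pool* $\Omega$ of
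$$p=\lfloor\omega_1J^3T\rfloor\ \text{bits},\qquad\omega_1=\omega/(2NM).$$
Here $\omega$ is the smallest constant of Lemma 4 over the tree edges. There are enough bit pairs if $J_0$ is large. For the first stage, $K_{J_0}$ is the zero string.

**Slots and records.** An active step has $N$ data slots followed by $N$ check slots. In each group the sensors broadcast in the order $1,\dots,N$. Every sensor keeps a *record*, to which it appends one $b$-bit string per slot.

The sender chooses a string, broadcasts its XOR with $\varphi(\varrho)$, and records the chosen string. Here $\varrho$ is the part of its own record that belongs to the current frame, and $\varphi$ is defined below. A receiver removes the mask computed from its own $\varrho$ and records the result. A sensor that has raised an alarm sends zeros from then on.

**Start of a frame.** The $3b$ key bits of the frame give $a,a'\in GF(2^b)$ and a $b$-bit seed. Sensor 1 broadcasts the tag $a'+\sum_{s\ge1}\varrho_sa^s$, where $\varrho_1,\varrho_2,\dots$ is its entire record. Every other sensor raises an alarm unless its own record gives the tag it receives.

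We use the following fact [20, Theorem 6.14]. There is a map $\mathrm{Ext}$ with a seed of $O(\log p+\log J)$ bits and $\lfloor p/4\rfloor$ output bits, whose output is within $1/J$ of uniform whenever the seed is uniform and the $p$-bit input is independent of it with all probabilities at most $2^{-p/2}$.

The string $\mathrm{Ext}(\Omega,\text{seed})$ supplies the coefficients of a polynomial of degree below $2N^2JT$ over $GF(2^{2NJTb+1})$. This takes $O(J^2b)\le p/4$ bits. Embed the possible strings $\varrho$ in this field, and let $\varphi(\varrho)$ be the first $b$ bits of the value of the polynomial. The sensors make at most $2N^2JT$ evaluations in a frame. So if the coefficients are uniform, $\varphi$ behaves exactly as a uniformly random function.

**Symbols and estimates.** Consider the Kalman predictor that uses only the active measurements. Let $G_k$ be its gain, $P_k$ its error covariance, and $\Sigma(k)=CP_kC^T+R$.

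Let the current frame start at step $k_0$. At an active step, the *symbol* $X_j(k)$ of sensor $j$ contains the point $\bar y_j(k)\in\Delta\mathbb Z^{m_j}$ nearest to $y_j(k)-C_jA^{k-k_0}\hat x_j(k_0)$. At the last step of a period, it also contains the unreserved key bits that $j$ received during the period.

From the symbols in its own record, and starting from $\hat x(0)=0$, each sensor computes
$$\begin{aligned}\nu(k)&=\bar y(k)+CA^{k-k_0}\hat x(k_0)-C\hat x(k),\\ \hat x(k+1)&=A\hat x(k)+G_k\nu(k),\end{aligned}\tag{5}$$
with $\nu(k)=0$ at silent steps. Both $\nu(k)$ and $\hat x(k)-A^{k-k_0}\hat x(k_0)$ depend only on the symbols of the current frame. The *nominal* quantities $\hat x^\circ,\nu^\circ$ are those obtained when all symbols are recorded correctly and alarms are ignored.

**Data slots.** Under the law $\mathcal N(0,\Sigma(k))$, condition the $j$th block on the recorded $\nu_1(k),\dots,\nu_{j-1}(k)$. This gives a Gaussian $\mathcal N(\bar\nu_j(k),\Sigma_j(k))$. The *coding law* $q$ gives each value of $\bar y_j(k)$ the mass, under this Gaussian, of the cube of side $\Delta$ centered at the corresponding $\nu_j(k)$. Under $q$, key bits already announced by the other end of a channel repeat their recorded values, and new key bits are independent and uniform.

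A symbol is *admissible* if $q\ge2^{-b/2}$. Admissible symbols are assigned disjoint sets of $\lfloor2^bq\rfloor$ strings. The sender chooses uniformly from the set of its symbol. An inadmissible symbol at the sender, or an unassigned string at a receiver, causes an alarm.

**Epoch test.** Given a record at the start of an epoch, the successive laws $q$ define a distribution $\mathbb Q$ on the symbol sequences of the epoch. Let $\mathbb Q_B$ be its marginal on the symbols $X_B$ of a set $B$. With $T_a=T(1-\ell/M)$, and with sums over the active steps of the epoch, define the deterministic numbers
$$\begin{aligned}H_j&=\sum_k\tfrac12\log\det(2\pi e\Sigma_j(k))-T_am_j\log\Delta+n_j,\\ H'_B&=h'_B-T_a\sum_{j\in B}m_j\log\Delta+n'_B.\end{aligned}$$
Here $n_j$ counts the key bits first announced by $j$, and $n'_B$ counts the distinct key bits in $X_B$. The number $h'_B$ is the differential entropy of the active measurements of $B$ in the epoch, given the state at its start.

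A record *passes* if, for all $j$ and all nonempty $B$,
$$-\sum_k\log q(X_j(k))\le H_j+\eta T,\qquad-\log\mathbb Q_B(X_B)\ge H'_B-\eta T.\tag{6}$$

**Check slots.** A failed test does not itself cause an alarm, but it lengthens a check. Let $\tau^*=\lceil T\max_S\chi(S)\rceil+1$. Each sensor computes from its own record
$$\tau(k)=\big\lceil\gamma\log^+(\|\nu(k)\|/\vartheta)\big\rceil+\tau^*\,\mathbf 1\{k\text{ ends an epoch that fails (6)}\}.\tag{7}$$
In a check slot, the sender chooses $\tau(k)$ zeros followed by $b-\tau(k)$ uniform bits. A receiver raises an alarm unless the unmasked string starts with as many zeros as its own $\tau(k)$ prescribes.

### 4.3 Analysis of the scheme

Fix a frame of stage $J$. Let $X$ be the nominal symbols of the stage before this frame. Let $q(X)$ be the product of their coding probabilities, and $\mathbb P(X)$ their true probability given the active measurements before the stage. The leakage about the pool will be controlled by
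$$\lambda=\log\frac{\mathbb P(X)}{q(X)}+N\sum_k\tau(k),\tag{8}$$
where the sum runs over the nominal check lengths of the same steps.

**Lemma 5.** *The parameters can be chosen so that $T\ge1/\eta$, admissible symbols always give $\tau(k)\le b$, and the following hold.*

1) *For every epoch, every partition of $\mathcal V$ into at least two classes $B$, and every class $S$,*
$$\sum_BH'_B-\sum_jH_j\ge T(\chi(S)-\eta).$$

2) *Inequality (3) holds, and every moment of $x(k)-\hat x^\circ(k)$ and of $\nu^\circ(k)$ is bounded in $k$.*

3) *Without attack, with probability at least $1-\alpha$, there is never an alarm and all estimates are nominal.*

4) *$\Pr(\lambda>p/5)\to0$ as $J\to\infty$, uniformly over the frames.*

**Proof.** See Appendix C. ∎

In an *ideal frame*, all sensors start from $\hat x^\circ(k_0)$ and use one uniformly random function $\varphi$. This function is independent of the attacker's initial knowledge, the true symbols of the frame and the sensors' private randomness, taken jointly.

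**Lemma 6.** *Let a frame of stage $J$ start at $k_0$, and let $k_0<k\le k_0+JT$. Under any attack,*
$$\Pr\big(\mathcal A_k,\ \max_i\|\hat x_i(k)-\hat x^\circ(k)\|>r\big)$$
*exceeds its supremum over attacks on the ideal frame by at most $o(1)$ as $J\to\infty$, uniformly in the frame, $k$, $r$ and the attack.*

**Proof.** See Appendix D. ∎

The main step is a moment bound that treats all cuts at once.

**Lemma 7.** *In an ideal frame, for every attack, every sensor $i$ and $k_0<k\le k_0+JT$,*
$$\mathbb E\big[\mathbf 1_{\mathcal A_k}\|\hat x_i(k)-\hat x^\circ(k)\|^\gamma\big]\le c.$$

**Proof.** Condition on the true symbols of the frame and on the attacker's initial knowledge. This fixes $\nu^\circ$ in the frame. Partition the sensors into *classes* of equal records. The partition is initially trivial and can only be refined, so it changes at most $N-1$ times.

In any slot, a class that does not contain the sender evaluates $\varphi$ at a new point. Its unmasked strings are therefore uniform, given the past and the attacker's substitutions. The strings of representatives of different such classes are independent.

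*Step 1: a supermartingale.* Consider an epoch that starts with a nontrivial partition. For each of its classes $B$, fix a representative. Let $\mathbb Q$ be the law defined by the record of $B$, and let $x_B$ be the true symbols of $B$ in the epoch.

Start with $Y=1$. In each data slot, and for each $B$ not containing the sender, multiply $Y$ by
$$\frac{\mathbb Q(x\mid\text{earlier recorded symbols},\ X_B=x_B)}{q(x)},\tag{9}$$
where $x$ is the symbol decoded by the representative of $B$. Take this factor to be zero if decoding fails or the conditioning event is null. The representative decodes $x$ with probability at most $q(x)$. So the factors of a slot are conditionally independent with means at most one, and $Y$ is a nonnegative supermartingale.

Next, consider an active step whose partition after the data slots is nontrivial. For each class of that partition, fix a representative and a check slot whose sender lies outside the class. Form the factor $2^{\tau}\mathbf 1\{\text{the representative accepts}\}$, using the check length $\tau$ of that class. These factors have conditional mean one, and those of a common slot are conditionally independent.

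Let $Z$ be the product, over the frame before step $k$, of all check factors and of the current value of $(1+Y)/2$ for each epoch considered above. The two kinds of factors change in different slots. The running product is thus a supermartingale, and $\mathbb EZ\le1$.

*Step 2: a lower bound on $Z$.* Work on $\mathcal A_k$. Let $B(s)$ be the class of sensor $i$ after the data slots of step $s$, or its current class if the step is silent. Let $k_1$ be the first step with $B(k_1)\ne\mathcal V$. If there is none before $k$, then $\hat x_i(k)=\hat x^\circ(k)$, so assume $k_1<k$.

Call an epoch *regular* if it is completed before step $k$ and its partition is nontrivial and constant. At most $N$ epochs that meet $[k_1,k)$ are not regular, and each contributes at least $1/2$ to $Z$.

In a regular epoch, the recorded sequence $X^B$ of a class $B$ contains $x_B$. Its numerators in (9) therefore multiply to $\mathbb Q(X^B)/\mathbb Q_B(x_B)$. Since $\mathbb Q(X^B)$ is the product of all its coding probabilities,
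$$\log Y=\sum_B\Big[\sum_{j\in B}\sum_s\log q(X_j(s))-\log\mathbb Q_B(x_B)\Big],$$
where each bracket is computed from the record of $B$.

Let $S$ be the class of $i$. If all classes pass (6), then Lemma 5 and (4) give
$$\log Y\ge T\big(\chi(S)-(2N+1)\eta\big)\ge T\gamma(\log\rho_S+2\eta)+1.$$
If some class fails, its check supplies a factor $2^{\tau^*}$, and $\tau^*$ is at least the same right-hand side. In both cases the epoch contributes at least $2^{T\gamma(\log\rho_S+2\eta)}$, not counting the first term of (7).

Write $\nu^i$ for the innovation (5) computed by sensor $i$. Including the first term of (7), we obtain for every $s\in[k_1,k)$
$$Z^{1/\gamma}\ge c\,\max\Big(1,\frac{\|\nu^i(s)\|}{\vartheta}\Big)\prod_{t=s}^{k-1}2^{2\eta}\rho_{B(t)}.\tag{10}$$

*Step 3: growth of the error.* Put $\delta=\hat x_i-\hat x^\circ$ and $d(s)=\|\nu^i(s)-\nu^\circ(s)\|$, and extend both by zero before the frame. Then $\delta(s)=0$ for $s\le k_1$, $d(s)=0$ for $s<k_1$, and
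$$\|\delta(s+1)-A\delta(s)\|\le c\,d(s).$$
Sensor $i$ records the true symbols of $B(s)$. By (5), $\|C_{B(s)}\delta(s)\|\le d(s)$ at active steps.

The $\ell+2n$ steps before $s$ contain $n$ consecutive active steps, and the class of $i$ contains $B(s)$ at each of them. Applying the observability matrix of $(A,C_{B(s)})$ there, and then the invariance of $\Xi_{B(s)}$, gives
$$\operatorname{dist}(\delta(s),\Xi_{B(s)})\le c\sum_{t=s-\ell-2n}^{s-1}d(t).$$
If $\Pi_B$ is the orthogonal projection on $\Xi_B$, it follows that
$$\|\delta(s+1)-A\Pi_{B(s)}\delta(s)\|\le c\sum_{t=s-\ell-2n}^{s}d(t).$$
Now $\|(A\Pi_B)^t\|=\|A^t\Pi_B\|\le c(2^\eta\rho_B)^t$ for $t\ge1$, and $B(s)$ changes at most $N-1$ times. Therefore
$$\|\delta(k)\|\le c\sum_{s=k_1}^{k-1}d(s)\prod_{t=s}^{k-1}2^{\eta}\rho_{B(t)}.\tag{11}$$

Finally, $d(s)\le(\vartheta+\|\nu^\circ(s)\|)\max(1,\|\nu^i(s)\|/\vartheta)$. So (10) and (11) give
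$$\mathbf 1_{\mathcal A_k}\|\delta(k)\|^\gamma\le c\,Z\,W^\gamma,\qquad W=\sum_{s=k_0}^{k-1}2^{-\eta(k-s)}\big(\vartheta+\|\nu^\circ(s)\|\big).$$
The variable $W$ is fixed by our conditioning, under which $\mathbb EZ\le1$. By Lemma 5, $\mathbb EW^\gamma\le c$. ∎

**Proof of Theorem 2.** Split the error into $x-\hat x^\circ$ and $\hat x^\circ-\hat x_i$. Lemmas 5–7 and Markov's inequality give
$$F_k(r)\le c\,r^{-\gamma}+o(1)\quad\text{as }k\to\infty,$$
uniformly in $r$. So the scheme has exponent $\gamma$. For fixed $k$ there are finitely many possible records, and hence finitely many estimates, so $F_k(r)\to0$ as $r\to\infty$. Together these facts show that the scheme is secure.

Lemma 5 gives the false alarm probability and the accuracy. Thus $\gamma^*\ge\gamma_0$, and Theorem 1 gives equality. ∎

### 4.4 Allocation of key rates

**Theorem 3.** *Under Assumptions 1–4, $\gamma^*$ and, if it is finite, a minimizing set in (2) can be found with $O(nN^3)$ evaluations of $\chi(S)$ and polynomially many evaluations of $\rho_S$. If correlations alone connect the sensors, the cheapest allocation with $\gamma^*\ge\gamma$, for unit prices $\theta_e\ge0$, solves*
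$$\min_{\kappa_e\ge0}\ \sum_e\theta_e\kappa_e\quad\text{s.t.}\quad\kappa(S)\ge\gamma\log\rho_S-I(S)\ \text{ for all }S\ne\emptyset.\tag{12}$$
*The same computation finds a violated constraint of (12) whenever there is one.*

**Proof.** The entropy rate $h_S$ is submodular in $S$, so $\chi$ is symmetric and submodular. Goemans and Soto [22] showed that such a function can be minimized over the nonempty members of any family closed under subsets with $O(N^3)$ evaluations.

For each of the at most $n$ eigenvalue moduli $\rho>1$ of $A$, apply this to $\{S:\rho_S\ge\rho\}$, skipping families with no nonempty member. Let $S_\rho$ be the result. If $S^*$ attains (2) and $\rho=\rho_{S^*}$, then $\chi(S_\rho)\le\chi(S^*)$ and $\rho_{S_\rho}\ge\rho_{S^*}$. So $S_\rho$ attains (2) as well.

By Theorem 2, the constraints of (12) are equivalent to $\gamma^*\ge\gamma$. If this fails, a minimizing set violates its constraint. ∎

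Keys are thus needed only across cuts at which the process supplies less than $\gamma\log\rho_S$ bits of mutual information per step.

## 5. Illustrative Examples

**A closed form.** Let $A=\mathrm{diag}(a,0)$ with $a>1$, and $Q=\mathrm{diag}(1,\sigma)$ with $\sigma>0$. Two sensors that communicate in both directions have $C_1=[0\ \ 1]$, $C_2=I_2$ and identity noise covariances. Let their total key rate be $\kappa$.

Only $S=\{1\}$ has $\rho_S>1$, and the sensors are dependent only through the white second state. Hence
$$\gamma^*=\frac1{\log a}\Big(\kappa+\frac12\log\frac{(1+\sigma)^2}{1+2\sigma}\Big).$$
For $a=1.0405$, $\sigma=1$ and $\kappa=0$, this gives $\gamma^*\approx3.62$. Sensor 1 measures nothing about the unstable state, yet its estimate of that state is protected by an unrelated disturbance that both sensors see.

**The pendulum network of [1].** That example has $n=6$, $Q=0.01I_6$ and thirty sensors with randomly generated $5\times6$ measurement matrices. The procedure of [1] encodes three channels.

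Provided the $C_i$ have full row rank, Sylvester's inequality gives $\operatorname{rank}\Phi_{ij}(z)\ge4$ for generic $z$, so all pairs are correlated. By Theorem 2, the network can be secured with no encoded channel. Sensor 2 misses the eigenvalue $1.0405$, so by Lemma 2 no affine scheme with false alarm probability below $1/2$ can do this.

## 6. Conclusion

Under Assumptions 1–4, the optimal tail exponent of the undetected error is the minimum-cut expression (2). Mutual information and secret keys enter it with equal weight, and it can be approached with an arbitrarily small loss of time-averaged accuracy.

The scheme establishes a limit and is not optimized for implementation. It uses $2N$ broadcasts per active step, its messages lengthen over time, and the test (6) may be expensive. The exponent describes the long run, and we have not determined the best exponent that holds uniformly from step zero. When Assumption 4 fails, only the upper bound is proved. Attackers who measure the process or compromise sensors are outside the model, and the corresponding formula for them remains open.

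## Appendix

### A. Proof of Lemma 3

Write $a(z)=\det(zI-A)=\sum_{s=0}^na_sz^s$ and $u_i(k)=\sum_sa_sy_i(k+s)$. By the Cayley–Hamilton theorem, $u_i(k)$ is a time-invariant linear function of the noise at steps $k,\dots,k+n$. The cross-spectrum of $u_i$ and $u_j$ is $a(z)a(z^{-1})\Phi_{ij}(z)\not\equiv0$. So some entry of $u_i$ and some entry of $\pm u_j$, at a lag of at most $n$, have covariance $\sigma>0$. This pair involves at most $2n+1$ consecutive steps.

A window of length $\ell$ contains $2n+1$ independent copies $(f_s,f'_s)$ of the pair. Put $\zeta_i=\sum_s\theta_sf_s$ and $\zeta_j=\sum_s\theta_sf'_s$. Requiring both to be uncorrelated with $x(k+\ell)-A^\ell x(k)$ imposes $2n$ homogeneous linear conditions on $\theta\in\mathbb R^{2n+1}$. A nonzero solution gives $\mathbb E\zeta_i\zeta_j=\sigma\|\theta\|^2>0$, and joint Gaussianity gives the independence. ∎

### B. Proof of Lemma 4

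Let $H_2$ be the binary entropy function, $\sigma=(1-H_2(\beta))/3$ and $L_1=\lfloor L/41\rfloor$.

*Secrecy and decoding.* The sender multiplies its first $L_1$ bits by a uniformly random binary Toeplitz matrix, which is a universal hash function. The output consists of a syndrome of $\lceil(H_2(\beta)+\sigma)L_1\rceil$ bits and a pad of $\lfloor\sigma L_1\rfloor$ bits. Let $\mu$ consist of the matrix, the syndrome, and the XOR of the pad with the string, extended by zeros. Then $\mu$ has at most $3L_1$ bits.

By the leftover hash lemma [20], a universal hash of $L_1$ uniform bits to at most $(1-\sigma)L_1+1$ bits is within $2^{-\sigma L_1/2}$ of uniform, jointly with the hash function. So the law of $\mu$ is exponentially close to one that does not depend on the string.

Choose $\beta'\in(\beta,1/2)$ with $H_2(\beta')=H_2(\beta)+\sigma/2$. The receiver looks for a word with the given syndrome within Hamming distance $\beta'L_1$ of its own bits. By Hoeffding's inequality and a union bound over this ball, it recovers the pad except with exponentially small probability.

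*Authentication.* By the Gilbert–Varshamov bound, there is a binary code of length $20L_1$ and relative distance $1/4$ with $2^{3L_1}$ words, since $3/20<1-H_2(1/4)$. Group $40L_1$ unused positions into twos. From the $s$th group, the sender reveals its bit at the position selected by the $s$th letter of the codeword of $\mu$. These bits are uniform and independent of $\mu$, which proves 3).

The receiver computes the positions from the received $\mu'$ and compares the revealed bits with its own. It raises an alarm if the fraction of disagreements exceeds $\beta+(1/2-\beta)/8$. Hoeffding's inequality gives 1).

Suppose $\mu'\ne\mu$, and condition on the attacker's knowledge. The disagreements are independent and each has probability at least $\beta$. At least a quarter concern unrevealed positions and have probability $1/2$. Their mean fraction is thus at least $\beta+(1/2-\beta)/4$, and Hoeffding's inequality gives 2). ∎

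### C. Proof of Lemma 5

We choose $M$ first, then $\Delta$ and $\vartheta$, then $T$, and finally $J_0$.

*The filter.* Let $\bar G$ be the steady-state Kalman gain. Take $M\ge\ell+2n$ so large that $\|(A-\bar GC)^{M-\ell}A^\ell\|\le1/2$ and that each encoded channel delivers a bit in every period.

The predictor that uses $\bar G$ at active steps has an error covariance that is bounded at the period starts, uniformly in $M$. During active steps this covariance approaches $\bar P$ geometrically. By optimality of the Kalman predictor,
$$P_k\le\bar P+c\,\theta^{\,k\bmod M}I,\tag{13}$$
with $c$ and $\theta<1$ independent of $M$.

The stabilizing gain just exhibited makes the system with silent steps uniformly detectable, and Assumption 2 makes it uniformly stabilizable. For bounded coefficients and $R>0$, these two properties imply that the Kalman predictor has bounded gains and is exponentially stable [21]. Hence $\hat x^\circ$ differs by $O(\Delta)$ from the predictor fed with unquantized active measurements, uniformly in time and in the data. With (13), this gives 2) for large $M$ and small $\Delta$. Constants in $O(\Delta)$ may depend on $M$, but not on $T$.

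*Proof of 1).* Conditioning on the state at the start of each run of active steps gives $h'_B\ge T(h_B-o(1))$ as $M\to\infty$. Since $\prod_j\det\Sigma_j(k)=\det\Sigma(k)$, (13) bounds the determinant terms of $\sum_jH_j$ by $T(h_{\mathcal V}+o(1))$. The terms in $\log\Delta$ cancel.

The difference $\sum_Bn'_B-\sum_jn_j$ counts the unreserved key bits on channels between different classes. It is at least $T(\kappa(S)-o(1))$. Finally, $\sum_{B\ne S}h_B\ge h_{S^c}$ by subadditivity. This proves 1) for large $M$.

*Coding probabilities.* Put $\epsilon_j(k)=\Sigma_j(k)^{-1/2}(\nu_j(k)-\bar\nu_j(k))$. The matrices $\Sigma_j(k)\ge R_j$ are bounded. Integrating a Gaussian density over a cube gives, for a symbol with consistent key bits,
$$\begin{aligned}-\log q(X_j(k))={}&\tfrac12\log\det(2\pi\Sigma_j(k))-m_j\log\Delta+\tfrac{\log e}2\|\epsilon_j(k)\|^2\\&+\#\{\text{new key bits}\}+O\big(\Delta(1+\|\epsilon_j(k)\|)\big).\end{aligned}\tag{14}$$
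Let $\epsilon^*_j(k)$ be the corresponding whitened innovations of the unquantized predictor. They are independent standard Gaussians. In the nominal run $\epsilon_j=\epsilon_j^*+O(\Delta)$, so (14) also holds with $\epsilon^*_j$.

*Proof of 4).* Given the earlier active measurements, the measurements that produce a specified sequence $X$ form a cube of side $\Delta$. On this cube, their conditional density is the product of the innovation densities, and $\epsilon^*_j=\epsilon_j+O(\Delta)$ throughout. Comparison with (14) gives
$$\log\frac{\mathbb P(X)}{q(X)}\le c\Delta\sum_{j,k}(1+\|\epsilon^*_j(k)\|).$$
The first term of (7) is at most $(1+\gamma)\|\nu^\circ(k)\|^2/\vartheta^2$. Extend these sums over the whole stage. For small $\Delta$ and large $\vartheta$, the law of large numbers bounds each of the two contributions to $\lambda$ by $\omega_1J^3T/20$, with probability tending to one.

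It remains to count the failed tests. By (14), the first inequality in (6) can fail only if
$$\tfrac{\log e}{2}\sum_k(\|\epsilon_j^*(k)\|^2-m_j)+c\Delta\sum_k(1+\|\epsilon^*_j(k)\|)>\eta T.$$
These events are independent across epochs. For small $\Delta$, their probability tends to zero as $T\to\infty$.

For the second inequality, condition on the entire past and the state at the start of the epoch. Failure places $X_B$ in a fixed set of at most $2^{H'_B-\eta T}$ sequences. The active measurements of $B$ are conditionally Gaussian with entropy $h'_B$. By chi-square concentration, their density at the observed point is at most $2^{-h'_B+\eta T/2}$, except with probability $o(1)$ as $T\to\infty$. Outside this exceptional event, each sequence carries probability at most $2^{-H'_B+\eta T/2}$. So the conditional failure probability is at most $o(1)+2^{-\eta T/2}$, uniformly in the past.

Apply Azuma's inequality to each kind of failure. For large $T$, the fraction of failed epochs in a stage is below any prescribed positive number, with probability tending to one as $J\to\infty$. Since $\tau^*/T$ is bounded, their contribution to $\lambda$ can also be made at most $\omega_1J^3T/20$. The three contributions sum to at most $p/5$ for large $J$.

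*Proof of 3).* Without attack, all estimates are nominal and no alarm occurs unless a key transport fails or a nominal symbol is inadmissible. By Lemma 4 and (14), this has probability at most $2^{-J^3/c}+cJ^32^{-b/c}$ in stage $J$. These bounds are summable, and their sum is at most $\alpha$ for large $J_0$.

Finally, by (14), admissible symbols give $\|\nu(k)\|=O(\sqrt b)$. Thus $\tau(k)=O(\log b)\le b$ for large $J_0$. ∎

### D. Proof of Lemma 6

*The stage key.* The bit pairs that transport $K_J$ are independent of the active measurements and of the attacker's earlier knowledge. By part 2 of Lemma 4, applied along the tree, we may give $K_J$ directly to every sensor. By part 3, we may then let the transport messages carry the zero string. These changes lower the probability in question by at most $o(1)$. Now $K_J$ is independent of the run before stage $J$.

*Agreement at $k_0$.* Because of $a'$, the tag of a frame is uniform and independent of $a$ and of the past. A sensor whose record differs from that of sensor 1 accepts only if $a$ is a root of a nonzero polynomial of degree $O(J^4)$ that is chosen independently of $a$. This has probability $O(J^42^{-b})=o(1)$.

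We may thus restrict to the event that all records agree at $k_0$ and no alarm has occurred. On this event every recorded string is the one chosen by its sender. By induction, all estimates at $k_0$ are nominal. Moreover, the data and check broadcasts of the stage so far equal those of an attack-free run of the stage with the same randomness. Denote the latter by $\Theta$, a string of deterministic length $|\Theta|$.

Since the tags are fresh uniform strings, we may sample them in advance and let them determine the values $a'$. Let $\mathcal F$ consist of:

- these tags and the seeds of the earlier frames of the stage;
- the attacker's randomness;
- the active measurements, bit pairs, key bits and private randomness used before the stage, excluding $K_J$.

Then $\Omega$ is uniform and independent of $\mathcal F$ and the nominal symbols, taken jointly. On the event above, the attacker's knowledge at $k_0$ is a function of $(\mathcal F,\Theta)$.

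Let $X_f$ be the nominal symbols of the current frame. By (5), the alarms and the differences $\hat x_i-\hat x^\circ$ in the frame are then determined by $(\mathcal F,\Theta,X_f)$, the function $\varphi$, and fresh private randomness. It suffices to show that the coefficients of $\varphi$ are within $o(1)$ of being uniform and independent of $(\mathcal F,\Theta,X_f)$.

*Entropy of the pool.* Let $E$ be the event that $\lambda\le p/5$ and that all nominal symbols of the stage, through the current frame, are admissible. By Lemma 5 and its proof, $\Pr(E)\to1$.

Given $\mathcal F$, values $(u,\theta)$ of $(\Omega,\Theta)$ determine all earlier masks of the stage, and hence $X$ and the check lengths. For values consistent with $E$,
$$\Pr(u,\theta,E\mid\mathcal F)\le2^{-p}\,\mathbb P(X)\prod_{\text{data slots}}\lfloor2^bq\rfloor^{-1}\prod_{\text{check slots}}2^{\tau-b}.$$
Admissibility gives $\lfloor2^bq\rfloor\ge2^bq(1-2^{-b/2})$, and there are $O(J^3)$ slots. So for large $J$ the right-hand side is at most
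$$2^{1-p-|\Theta|+\lambda}\le2^{1-4p/5-|\Theta|}.$$

On $E$, the sequence $X_f$ takes at most $2^{NJTb}$ values $x$. The pairs $(\theta,x)$ with $\Pr(\theta,x,E\mid\mathcal F)<2^{-|\Theta|-p/5}$ therefore carry total probability at most $2^{NJTb-p/5}=o(1)$ within $E$. For every other pair,
$$\Pr(\Omega=u\mid\mathcal F,\theta,x,E)\le2^{1-3p/5}\le2^{-p/2}.$$
The seed of the current frame is independent of all these variables. By the property of $\mathrm{Ext}$, the coefficients of $\varphi$ are conditionally within $1/J$ of uniform. ∎

## References

[1] J. Huang, M. M. Polycarpou, W. Yang, F. Li, Y. Tang. Secure distributed consensus estimation under false data injection attacks: A defense strategy based on partial channel coding. arXiv:2511.00963, 2025.

[2] Y. Mo, B. Sinopoli. False data injection attacks in control systems. *First Workshop on Secure Control Systems*, 2010.

[3] F. Miao, Q. Zhu, M. Pajic, G. J. Pappas. Coding schemes for securing cyber-physical systems against stealthy data injection attacks. *IEEE Trans. Control of Network Systems*, 2017.

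[4] J. Zhou, W. Yang, W. Ding, W. X. Zheng, Y. Xu. Watermarking-based protection strategy against stealthy integrity attack on distributed state estimation. *IEEE Trans. Automatic Control*, 2023.

[5] I. Jovanov, M. Pajic. Relaxing integrity requirements for attack-resilient cyber-physical systems. *IEEE Trans. Automatic Control*, 2019.

[6] A. Khazraei, M. Pajic. Attack-resilient state estimation with intermittent data authentication. *Automatica*, 2022.

[7] B. Wolleswinkel, R. Ferrari. Quantifying control performance loss for a least significant bits authentication scheme. arXiv:2604.05706, 2026.

[8] H. Li, L. Lai, S. Djouadi, X. Ma. Key establishment via common state information in networked control systems. *American Control Conference*, 2011.

[9] U. Maurer. Information-theoretically secure secret-key agreement by NOT authenticated public discussion. *EUROCRYPT*, 1997.

[10] U. Maurer, S. Wolf. Secret-key agreement over unauthenticated public channels, Parts I–III. *IEEE Trans. Information Theory*, 2003.

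[11] G. J. Simmons. Authentication theory/coding theory. *CRYPTO*, 1984.

[12] U. Maurer. Authentication theory and hypothesis testing. *IEEE Trans. Information Theory*, 2000.

[13] R. Ahlswede, I. Csiszár. Common randomness in information theory and cryptography, Part I: Secret sharing. *IEEE Trans. Information Theory*, 1993.

[14] I. Csiszár, P. Narayan. Secrecy capacities for multiple terminals. *IEEE Trans. Information Theory*, 2004.

[15] C. E. Shannon. Communication theory of secrecy systems. *Bell System Technical Journal*, 1949.

[16] H. N. Jendal, Y. J. B. Kuhn, J. L. Massey. An information-theoretic treatment of homophonic substitution. *EUROCRYPT*, 1989.

[17] M. N. Wegman, J. L. Carter. New hash functions and their use in authentication and set equality. *J. Computer and System Sciences*, 1981.

[18] M. Bellare, P. Rogaway. Encode-then-encipher encryption: How to exploit nonces or redundancy in plaintexts for efficient cryptography. *ASIACRYPT*, 2000.

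[19] A. Sahai, S. Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I. *IEEE Trans. Information Theory*, 2006.

[20] S. P. Vadhan. Pseudorandomness. *Foundations and Trends in Theoretical Computer Science*, 2012.

[21] B. D. O. Anderson, J. B. Moore. Detectability and stabilizability of time-varying discrete-time linear systems. *SIAM J. Control and Optimization*, 1981.

[22] M. X. Goemans, J. A. Soto. Symmetric submodular function minimization under hereditary family constraints. arXiv:1007.2140; journal version in *SIAM J. Discrete Mathematics*, 2013.
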